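\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Maximum Entropy Rates on Finite Alphabets:\\ A Kolmogorov--Szeg\H{o} Formula for All Spectra of Small Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory lowers the entropy rate of a Gaussian process with normalized spectral density $\Phi$ by $D=-\frac{1}{4\pi}\int\log\Phi$. We prove that for every non-degenerate distribution $P$ on a finite real alphabet there is a threshold $D_0>0$ such that \emph{every} normalized spectral measure with $D\le D_0$ is exactly the spectrum of a stationary process with marginal $P$ and entropy rate at least $H(P)-D-O(D^{3/2})$. The spectrum may have zeros of infinite order, unbounded peaks and a singular part. For a uniform marginal on $q\ge2$ equally spaced levels, including balanced binary processes, the largest entropy rate is $\log q-D+O(D^2)$, uniformly in the spectrum. In general, the least loss of entropy is uniformly asymptotic to $D$ as $D\to0$ if and only if $P$ is strictly sub-Gaussian. The threshold is small and is not optimized. Ergodicity is obtained when the spectrum has a continuous positive density.
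\end{abstract}

\section{Introduction}

The entropy rate and the power spectrum are two basic descriptions of a stationary source. For Gaussian sources, their relation is completely understood. Every spectrum occurs, and by the Kolmogorov--Szeg\H{o} formula, the differential entropy rate falls short of the entropy of one sample by
\begin{align}\label{eq:D}
D=-\frac{1}{4\pi}\int_{-\pi}^{\pi}\log\Phi(\lambda)\dd\lambda,
\end{align}
where $\Phi$ is the power spectral density (PSD), normalized to unit variance.

On a finite alphabet, both parts of this statement turn into old problems. The first is to decide which spectra occur. McMillan \cite{McMillan} and Shepp \cite{Shepp} described the covariances of $\pm1$ processes by an infinite system of inequalities, which is very difficult to apply \cite{BSW}. The restrictions are severe: a finite-valued process whose spectrum misses an arc, however short, is periodic \cite{BSW}. The second problem, posed by Slepian \cite{Slepian}, is to find the largest entropy rate compatible with a given covariance. Justesen \cite{Justesen} studied it as the limit on the rate of spectrum-shaping codes, and gave an upper bound in terms of the linear prediction error.

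Our starting point is the work of Tamir \cite{Tamir}, who bounded the entropy rate of an integer-valued process by Gaussian expressions in its PSD, or in finitely many of its covariances. Those bounds are intended for large alphabets, and they come with no achievability statement. We ask whether the Gaussian expression \eqref{eq:D} is the true answer on a fixed alphabet, even a binary one. We show that it is, to first order, for all spectra with small $D$ and a class of marginals which we identify exactly.

The main result is the achievability part. For every non-degenerate marginal $P$ on a finite alphabet, the single inequality $D\le D_0(P)$ guarantees a stationary process with that marginal, with exactly the given spectrum, and with entropy rate at least $H(P)-D-O(D^{3/2})$. In particular, the set described by McMillan and Shepp contains a whole $\ell^2$ ball of partial autocorrelation sequences. The second result determines when this rate is optimal. For balanced binary processes, the two results give the maximum $\log2-D+O(D^2)$. The constants do not depend on the spectrum, on the number of prescribed covariances or, for random fields, on the dimension.

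The earlier constructions known to us require special spectra. Clipping a Gaussian process yields a covariance $R$ only if $\sin(\pi R/2)$ is positive definite, which can fail for arbitrarily small $D$ \cite{Apostolov}. Boufounos \cite{Boufounos} realized autoregressive (AR) spectra under an $\ell^1$ bound on the coefficients, by making the conditional law of each symbol linear in the past. This bound excludes spectral zeros. One-bit sigma-delta modulators achieve exponential attenuation near the zero frequency \cite{Gunturk}, but they prescribe neither the spectrum nor the entropy. Numerical methods are considered in \cite{Rojas}, and necessary conditions for two-phase media in \cite{Torquato}. The Gaussian term also appears in the formal small-correlation expansion of the inverse Ising problem \cite{Sessak}.

Our proof uses ideas from the recent solution of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}, as simplified by Karingula and Lovett \cite{KL}. What is borrowed is specified in Subsection \ref{sec:tool}.

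Section \ref{sec:notation} fixes the notation, and Section \ref{sec:prelim} states the problem and its main difficulty. The results are given in Section \ref{sec:main} and applied in Section \ref{sec:app}. The proofs are in the appendices.

\section{Notation Conventions}\label{sec:notation}

Logarithms are natural. Entropy, entropy rate and relative entropy are denoted by $H$, $\bar H$ and $\KL$. We write $Y_1^{i}=(Y_1,\dots,Y_i)$, and $\mathrm{d}m=\mathrm{d}\lambda/2\pi$ for the uniform measure on the circle $[-\pi,\pi)$.

Throughout, $P$ is a strictly positive probability mass function (PMF) on a finite set $\cY\subset\mathbb{R}$ with at least two points. After an affine change of the alphabet, we assume that $P$ has mean $0$ and variance $1$. We put
\begin{align}
B=\max_{y\in\cY}|y|\ge1,\qquad \kappa=\E_P[Y^3],\qquad
\varsigma^2=\sup_{\theta\ne0}\frac{2}{\theta^2}\log\E_P[e^{\theta Y}]\ge1 .
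\end{align}
If $\varsigma=1$, then $P$ is called \emph{strictly sub-Gaussian}, and necessarily $\kappa=0$. Constants in $O(\cdot)$ depend only on $P$.

A \emph{spectrum} is a symmetric probability measure $\rho$ on the circle, and $\Phi$ is the density of its absolutely continuous part with respect to $m$. A stationary process with marginal $P$ has spectrum $\rho$ if $R(k)=\E[Y_0Y_k]=\int e^{\ii k\lambda}\dd\rho$ for all $k$.

\section{Preliminaries, Motivation, and Objectives}\label{sec:prelim}

\subsection{Preliminaries}

\begin{definition}
The Gaussian redundancy of a spectrum $\rho$ is $D=D(\rho)=-\frac12\int\log\Phi\dd m\in[0,\infty]$.
\end{definition}

\begin{definition}
$H^*(P,\rho)$ is the largest entropy rate of a stationary process with marginal $P$ and spectrum $\rho$. It equals $-\infty$ if there is no such process.
\end{definition}

On two letters, the marginal is determined by the mean, so this is Slepian's problem. We use the following standard facts.
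\begin{itemize}
\item[(F1)] The least mean squared error in linearly predicting $Y_0$ from its past is $e^{-2D}$, whether or not $\rho$ has a singular part \cite{GS}. In particular, $D=\infty$ forces $\bar H=0$.
\item[(F2)] The stationary laws on $\cY^{\Z}$ form a weakly compact convex set, on which $\bar H$ is affine and upper semicontinuous \cite{Walters}.
\item[(F3)] Concatenating independent copies of a random block $Y_1^n$, and applying a uniform random shift, gives a stationary ergodic process of entropy rate $H(Y_1^n)/n$.
\item[(F4)] Integrating out some variables of a log-concave function gives a log-concave function \cite{Prekopa}.
\end{itemize}

\subsection{Motivation and Objectives}

Consider a process which is uniform on $\{1,\dots,q\}$, with variance $v=(q^2-1)/12$ and PSD $v\Phi$. The upper bound of \cite[Theorem 1]{Tamir} satisfies, by Jensen's inequality,
\begin{align}
\frac12\log(2\pi e)+\frac12\int\log\Big(v\Phi+\frac1{12}\Big)\dd m\ \ge\ \log q+\frac12\log\frac{\pi e}{6}-D .
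\end{align}
It therefore exceeds $\log q$ whenever $D<0.176$. Still, its form suggests that the truth is near $\log q-D$.

There is a natural way to try to attain this value. Write $\Phi$ as a multiple of $|1+\sum_{j\ge1}h_je^{\ii j\lambda}|^2$, with a minimum-phase filter. Given the past, form $\hat Y_i=\sum_{j\ge1}h_jU_{i-j}$, draw $Y_i$ from the PMF $P(y)(1+\hat Y_iy)$, and set $U_i=Y_i-\hat Y_i$. The variables $U_i$ are then uncorrelated, so the spectrum is correct, and each symbol loses about $\E[\hat Y_i^2]/2\approx D$ nats.

This rule makes sense only while $1+\hat Y_iy\ge0$ on $\cY$. A small $D$ controls $\sum h_j^2$, but not $\sum|h_j|$, so the condition may fail. We call this event an \emph{overload}. Clipping $\hat Y_i$ is not a safe remedy, because during an overload the recursion runs through the inverse filter, whose gain is not bounded in terms of $D$. This is the familiar stability problem of high-order sigma-delta modulators. Our objective is to exclude overloads altogether, at a cost that is negligible compared to $D$.

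\section{Main Results}\label{sec:main}

\subsection{Achievability via the Gaussian Redundancy}

The following theorem is proved in Appendix B, except for its last sentence, which is proved in Appendix C.

\begin{theorem}\label{th:main}
There are $D_0>0$ and $C<\infty$, depending only on $P$, such that for every spectrum $\rho$ with $D=D(\rho)\le D_0$ there is a stationary process with marginal $P$, spectrum $\rho$, and
\begin{align}\label{eq:main}
\bar H(Y)\ \ge\ H(P)-D-C\big(|\kappa|D^{3/2}+D^2\big).
\end{align}
If $\rho$ has a continuous and strictly positive density, the process can be chosen ergodic.
\end{theorem}

Some threshold is necessary. For $\frac13<r<\frac12$, the values $R(1)=R(2)=-r$ belong to an AR(2) spectrum. They belong to no $\pm1$ process, since they give $\E[(Y_1+Y_2+Y_3)^2]=3-6r<1$. Letting $r\downarrow\frac13$ shows that $D_0\le\frac12\log\frac32$ in the binary case. The value supplied by our proof is far smaller, and we do not know the best one.

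The hypothesis also cannot be replaced by the smallness of $\|\Phi-1\|_{L^p}$ for any $p<\infty$, since this would allow $\Phi$ to vanish on a short arc.

\subsection{Optimality via Linear Prediction}

The next theorem is proved in Appendix D. Part (a) is a simple relaxation of the bound of Justesen \cite{Justesen}, and we claim no novelty for it.

\begin{theorem}\label{th:conv}
(a) For every spectrum, $H^*(P,\rho)\le H(P)-(1-e^{-2D})/(2\varsigma^2)$.

(b) As $\rho$ ranges over all spectra with $D(\rho)>0$,
\begin{align}
\limsup_{D(\rho)\to0}\frac{H(P)-H^*(P,\rho)}{D(\rho)}=1,\qquad
\liminf_{D(\rho)\to0}\frac{H(P)-H^*(P,\rho)}{D(\rho)}=\frac1{\varsigma^2}.
\end{align}
\end{theorem}

Thus, the Gaussian formula holds uniformly to first order exactly for strictly sub-Gaussian marginals. The uniform law on $q$ equally spaced points is of this kind. With unit spacing, its centered moment generating function is
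\begin{align}
\frac{\sinh(q\theta/2)}{q\sinh(\theta/2)}=\prod_{k\ge1,\ q\nmid k}\Big(1+\frac{q^2\theta^2}{4\pi^2k^2}\Big),
\end{align}
and bounding each factor by $1+x\le e^x$ preserves the coefficient of $\theta^2$. Since $1-e^{-2D}\ge2D-2D^2$, we arrive at the formula of the title.

\begin{corollary}\label{cor:formula}
If $P$ is strictly sub-Gaussian, and in particular if it is uniform on $q\ge2$ equally spaced points, then for every spectrum with $D\le D_0$,
\begin{align}
-CD^2\ \le\ H^*(P,\rho)-\Big[H(P)+\frac1{4\pi}\int_{-\pi}^{\pi}\log\Phi(\lambda)\dd\lambda\Big]\ \le\ D^2 .
\end{align}
\end{corollary}

The order of the error cannot be improved in general. For balanced binary processes with $R(k)=r^{|k|}$, the Markov chain is optimal because it attains $H(Y_1|Y_0)$, and its entropy rate is $\log2-D+\frac23D^2+O(D^3)$.

The second question in \cite{Tamir} concerns finitely many covariances. Let $R(0)=1,R(1),\dots,R(k)$ form a positive definite Toeplitz matrix, with partial autocorrelations $\alpha_1,\dots,\alpha_k$, and put $D_k=-\frac12\sum_{j\le k}\log(1-\alpha_j^2)$. The AR($k$) extension has a continuous positive PSD of redundancy $D_k$, and every other extension has $D\ge D_k$ by (F1). Hence, Theorems \ref{th:main} and \ref{th:conv}(a) give the following, with constants independent of $k$.

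\begin{corollary}
If $D_k\le D_0$, then some ergodic process with marginal $P$ has the covariances $R(1),\dots,R(k)$ and satisfies \eqref{eq:main} with $D=D_k$. If $P$ is also strictly sub-Gaussian, the largest entropy rate under these constraints is $H(P)+\frac12\sum_{j\le k}\log(1-\alpha_j^2)+O(D_k^2)$.
\end{corollary}

\subsection{Prediction without Overload}\label{sec:tool}

The key to Theorem \ref{th:main} is the following statement, which is proved in Appendix A. Its constants do not depend on the block length.

\begin{proposition}\label{prop:key}
Let $\eta=1/(20B)$. There are $\epsilon_0,\gamma>0$, depending only on $P$, with the following property. Let $0<\epsilon\le\epsilon_0$, and let $V$ be a strictly lower triangular $n\times n$ matrix whose rows and columns have Euclidean norms at most $\epsilon$. Let $s\in[-\eta,\eta]^n$, and let $P'\ge P/2$ be a zero-mean PMF on $\cY$. Then there is a random vector $Y_1^n\in\cY^n$ such that the variables
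\begin{align}\label{eq:rec}
\hat Y_i=s_i+\sum_{j<i}V_{ij}U_j,\qquad U_i=Y_i-\hat Y_i,
\end{align}
satisfy, for every $i$, $|\hat Y_i|\le3\eta$ with probability one and $\E[\Delta_i]\le e^{-\gamma/\epsilon^2}$, where
\begin{align}
\Delta_i=\sum_{y\in\cY}\Big|\prob\{Y_i=y\,|\,Y_1^{i-1}\}-P'(y)-\hat Y_i\,yP(y)\Big| .
\end{align}
\end{proposition}

The proof splits each $U_i$ into two parts, and keeps the image of each part under $V$ bounded. The first part is the mean displacement of a cloud of Metropolis walkers. It can usually absorb a random symbol, but occasionally it stalls. The second part is a reserve. It normally makes exponentially small moves, and it can always absorb one of the two extreme symbols.

The reserve adapts the rearrangement induction of \cite{GFL,KL}. Walks with a prescribed stationary law were used for discrepancy in \cite{LSS,SV}, and the Fisher information of a Gaussian density times a log-concave barrier was used in \cite{AS}. Distributional versions of the Koml\'os theorem appear in \cite{AS,Ercan}. Two further features are needed here. First, the values available for $U_i$ depend on the past. Second, the error must be much smaller than $\epsilon^2$ per symbol, because $\epsilon^2$ is the order of $D$ itself. The counting bound in \cite{AS} loses a constant times $\epsilon^2$.

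\section{Applications to Spectral Shaping}\label{sec:app}

\subsection{Deep Notches and Zeros}

Let $\mathcal{E}$ be any symmetric measurable set of frequencies, with $m(\mathcal{E})=\omega\in(0,1)$. Let $\Phi=e^{-\theta/\omega}$ on $\mathcal{E}$, and let $\Phi$ be constant elsewhere. Then $(\theta-\omega)/2\le D\le\theta/2$. For $0<\theta\le2D_0$, a balanced binary process has exactly this PSD, and the best entropy rate is
\begin{align}
\log2-\theta/2+O(\omega+\theta^2).
\end{align}
Attenuation that is exponential in the inverse bandwidth, known for an arc from \cite{Gunturk}, is thus available on arbitrary sets, and its price in entropy is determined to first order.

Next, let $\Phi(\lambda)$ be proportional to $\exp(-\theta|\lambda|^{-\alpha})$. If $0<\alpha<1$, then $D\to0$ as $\theta\downarrow0$, so for small $\theta$ this is the PSD of a binary process of almost full entropy. The range of $\alpha$ is optimal, since for $\alpha\ge1$ we have $D=\infty$, which rules out positive entropy.

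\subsection{Random Fields}

For a stationary field on $\Z^d$, the spectrum is a measure on the $d$-dimensional torus, and $D$ is defined with the uniform measure on that torus. Binary fields are the lattice version of the two-phase media of \cite{Torquato}. The following is proved in Appendix E.

\begin{theorem}\label{th:field}
Theorem \ref{th:main} without its last sentence, Theorem \ref{th:conv}(a) and Corollary \ref{cor:formula} hold for stationary fields on $\Z^d$, with constants independent of $d$.
\end{theorem}

\section*{Appendix A - Proof of Proposition \ref{prop:key}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

Set
\begin{align}
\ell=4B,\qquad M=\ell^2/\eta,\qquad \delta=\exp\{-\eta^2/(16M^2\epsilon^2)\}.
\end{align}
We take $\epsilon_0$ small, and in particular assume that $2M\delta\le\eta$. Let $I=(-M,M)$, and let $\mu$ be the law $\mathcal{N}(0,M^2)$ conditioned on $I$. Its density, also denoted by $\mu$, varies on $I$ by a factor smaller than $2$, so $1/(4M)\le\mu\le1/M$ there.

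Let $\Omega=I^n\times(0,1)$, with points $(z,t)$, and let $\Lambda$ be the product of $\mu^n$ and Lebesgue measure. An \emph{$i$-line} is obtained by letting $z_i$ range over $I$ with all other coordinates fixed.

\subsection*{A.1 A set consisting mostly of full lines}

\begin{lemma}\label{lem:set}
There is a non-empty open set $\cA\subseteq\Omega$, invariant under $z\mapsto-z$, such that $\|Vz\|_\infty<\eta$ on $\cA$ and $\Lambda(\cB_i)\le\delta\Lambda(\cA)$ for all $i$. Here, $\cB_i$ is the set of points of $\cA$ whose $i$-line is not contained in $\cA$.
\end{lemma}

\begin{proof}
Let $\phi(x)=\big(1-(2|x|/\eta-1)_+^3\big)_+^3$. This function is even, log-concave and $C^2$. It equals $1$ for $|x|\le\eta/2$, and it vanishes, with its first two derivatives, for $|x|\ge\eta$. On $(-\eta,\eta)$, put $\psi=-\log\phi$. The function $\phi\psi''=(\phi')^2/\phi-\phi''$ is non-negative and bounded by a constant $C_\eta$. Define
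\begin{align}
F(z)=\prod_{j=1}^n\phi((Vz)_j),\qquad \cA=\{(z,t)\in\Omega:\ t<F(z)\},
\end{align}
and $\Psi=-\log F$. Let $\E_0$ denote expectation under $\Lambda$ conditioned on $\cA$, so that $z$ has a law proportional to $F\dd\mu^n$. Bounding the oscillation of $F$ on a line by the integral of $|\partial_iF|$ gives
\begin{align}\label{eq:osc}
\Lambda(\cB_i)=\int\Big(F-\inf_{z_i\in I}F\Big)\dd\mu^n\le4M\int|\partial_iF|\dd\mu^n=4M\Lambda(\cA)\,\E_0|\partial_i\Psi| .
\end{align}

Let $f(z_i)$ be the integral of $F$ over the other coordinates with respect to $\mu^{n-1}$. It is even, and log-concave by (F4), so $xf'(x)\le0$. Therefore,
\begin{align}
\int\partial_i^2F\dd\mu^n=\big[f'\mu\big]_{-M}^{M}+\frac1{M^2}\int_Ixf'(x)\mu(x)\dd x\le0 .
\end{align}
We have $\partial_i^2F=F\,[(\partial_i\Psi)^2-\partial_i^2\Psi]$ where $F>0$, and $\partial_i^2F=0$ elsewhere. Hence,
\begin{align}\label{eq:fisher}
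\E_0[(\partial_i\Psi)^2]\le\E_0[\partial_i^2\Psi]=\sum_jV_{ji}^2\,\E_0[\psi''((Vz)_j)] .
\end{align}

Fix a non-zero row $j$. Let $Z$ have independent $\mathcal{N}(0,M^2)$ entries, and put $X=(VZ)_j$, which is Gaussian with variance at most $M^2\epsilon^2$. Under $\E_0$, the density of $(Vz)_j$ relative to the law of $X$ is proportional to $\phi(x)G(x)$, where
\begin{align}
G(x)=\E\Big[\mathbf{1}\{Z\in I^n\}\prod_{k\ne j}\phi((VZ)_k)\,\Big|\,X=x\Big].
\end{align}
The function $G$ is even, and log-concave by (F4), so it is non-increasing in $|x|$. Since $\psi''=0$ and $\phi=1$ on $[-\eta/2,\eta/2]$,
\begin{align}
\E_0[\psi''((Vz)_j)]\le C_\eta\frac{\prob\{|X|>\eta/2\}}{\prob\{|X|\le\eta/2\}}\le C_\eta\frac{2\delta^2}{1-2\delta^2}\le4C_\eta\delta^2 .
\end{align}
By \eqref{eq:osc}, \eqref{eq:fisher} and the bound on the columns, $\Lambda(\cB_i)/\Lambda(\cA)\le8M\sqrt{C_\eta}\,\epsilon\delta$. This is at most $\delta$ when $\epsilon_0$ is small.
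\end{proof}

\subsection*{A.2 The reserve}

\begin{lemma}\label{lem:reserve}
There is a family of real sequences, called admissible, which contains the empty sequence and has the following properties. If $i\le n$ and $(r_1,\dots,r_{i-1})$ is admissible, then:
\begin{itemize}
\item[(i)] $|\sum_{j<i}V_{ij}r_j|\le\eta$;
\item[(ii)] there is an interval $J$ of length at least $M/4$, which meets $[-2M\delta,2M\delta]$, such that $(r_1,\dots,r_{i-1},r)$ is admissible for every $r\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
For an open set $\cS\subseteq\Omega$, let $p_i(z,t)$ be the $\mu$-measure of the section of $\cS$ along the $i$-line through $(z,t)$. Define
\begin{align}
\mathsf{C}_i\cS=\{(z,t):\ \mu((-M,z_i))<p_i(z,t)\},\qquad \mathsf{I}_i(\cS)=\int p_i(1-p_i)\dd\Lambda .
\end{align}
The compression $\mathsf{C}_i$ replaces each section by an initial interval of the same measure. It preserves $\Lambda(\cS)$, and it preserves openness because $p_i$ is lower semicontinuous.

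No compression $\mathsf{C}_k$ increases $\mathsf{I}_i$. This is clear for $k=i$. For $k\ne i$, note that $2\mathsf{I}_i(\cS)$ is the probability that resampling $z_i$ changes membership in $\cS$. Condition on both values of $z_i$ and on all other coordinates except $z_k$. This probability becomes $\mu(S'\triangle S'')$ for two sections $S',S''$ in direction $k$. Compression makes these sections nested, and so reduces it to $|\mu(S')-\mu(S'')|$.

Put $\cA_n=\cA$ and $\cA_{i-1}=\mathsf{C}_i\cA_i$. Then $\mathsf{I}_i(\cA_0)\le\mathsf{I}_i(\cA)\le\Lambda(\cB_i)\le\delta\Lambda(\cA_0)$. Since $\mu$ is centered, a set $S\subseteq I$ of measure $p$ satisfies $|\int_Sx\dd\mu|\le M\min\{p,1-p\}\le2Mp(1-p)$. Hence, the mean $\bar z$ of $z$ under $\Lambda$ conditioned on $\cA_0$ satisfies
\begin{align}\label{eq:bary}
|\bar z_i|\le2M\delta,\qquad i=1,\dots,n .
\end{align}

Call $(r_1,\dots,r_i)$ admissible if $(r_1,\dots,r_i,\bar z_{i+1},\dots,\bar z_n)$ is a convex combination of $z$-components of points of $\cA_i$. The empty sequence is admissible, because in finite dimension the mean of a bounded distribution on a set lies in the convex hull of that set.

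The first $i-1$ coordinates of a point of $\cA_{i-1}$ are also those of some point of $\cA$, as is seen by undoing the compressions one at a time. Row $i$ of $V$ involves only these coordinates. This proves (i).

For (ii), write $(r_1,\dots,r_{i-1},\bar z_i,\dots,\bar z_n)=\sum_l\omega_lz^l$ as a finite convex combination with $(z^l,t^l)\in\cA_{i-1}$. Let $S_l$ be the section of $\cA_i$ along the $i$-line through $(z^l,t^l)$. Then $\mu(S_l)>\mu((-M,z_i^l))$. Since $\mu$ is symmetric and varies by a factor smaller than $2$, points $x_l^+,x_l^-\in S_l$ sufficiently close to $\sup S_l$ and $\inf S_l$ satisfy
\begin{align}
x_l^+>z_i^l,\qquad x_l^-<-z_i^l,\qquad x_l^+-x_l^->(M+z_i^l)/2 .
\end{align}
Let $J=[\sum_l\omega_lx_l^-,\sum_l\omega_lx_l^+]$. Both endpoints give admissible extensions, so by convexity all of $J$ does. The right endpoint exceeds $\bar z_i$, the left one is below $-\bar z_i$, and the length exceeds $(M+\bar z_i)/2$. Now (ii) follows from \eqref{eq:bary}.
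\end{proof}

\subsection*{A.3 The walkers}

Let $Q_0$ be $\Lambda$ conditioned on $\cA$. By symmetry, $z$ has mean zero under $Q_0$. Put $\alpha^\pm(x)=\min\{1,\mu(x\pm\ell)/\mu(x)\}$, where $\mu=0$ outside $I$. Define Markov kernels $K_i^\pm$ on $\cA$ as follows. A point of $\cB_i$ stays in place. At any other point, $z_i$ is replaced by $z_i\pm\ell$ with probability $\alpha^\pm(z_i)$, and otherwise nothing moves. For $\theta\in[-1,1]$, let
\begin{align}
K_i^\theta=\tfrac{1+\theta}{2}K_i^++\tfrac{1-\theta}{2}K_i^- .
\end{align}
The kernel $K_i^0$ is a Metropolis kernel for $\mu$ on each full $i$-line and the identity elsewhere. Thus, $Q_0K_i^0=Q_0$.

The number $\varrho_i=\int(1-\alpha^\pm(z_i))\dd Q_0$ is the same for both signs, by symmetry. Conditioned on $\cA\setminus\cB_i$, the coordinate $z_i$ has law $\mu$, and $\int(1-\alpha^\pm)\dd\mu=\mu([-\ell/2,\ell/2])\le\ell/M$. Hence,
\begin{align}
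\varrho_i\le\ell/M+\delta\le2\eta/\ell<1/4 .
\end{align}

Now let $Q$ be any probability measure on $\cA$ under which $z_i$ has the same law as under $Q_0$, and put $\beta=Q(\cB_i)$. The probabilities of a move, $q^\pm=\int_{\cA\setminus\cB_i}\alpha^\pm(z_i)\dd Q$, both lie in the interval $[1-\beta-\varrho_i,\ 1-\max\{\beta,\varrho_i\}]$, whose length is $\min\{\beta,\varrho_i\}$. The mean of $z_i$ under $QK_i^\theta$ is $b+\theta d$, where $b=\ell(q^+-q^-)/2$ and $d=\ell(q^++q^-)/2$. It follows that
\begin{align}\label{eq:bd}
|b|\le\min\{\eta,2B\beta\},\qquad\text{and}\qquad d\ge2B\ \text{ if }\ \beta\le1/4 .
\end{align}

\subsection*{A.4 The construction}

We choose the symbols one at a time. Along with $Y_j$, we define numbers $\theta_j\in[-1,1]$ and $r_j$, which are functions of $Y_1^j$. We put $Q_j=Q_{j-1}K_j^{\theta_j}$, and let $x_j$ be the mean of $z_j$ under $Q_j$. We maintain the following properties:
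\begin{align}\label{eq:inv}
U_j=x_j+r_j,\qquad (r_1,\dots,r_j)\ \text{is admissible},\qquad \E[\theta_j\,|\,Y_1^{j-1}]=0 .
\end{align}

Suppose that this has been done for $j<i$. The kernel $K_j^\theta$ changes only $z_j$. Therefore, under $Q_{i-1}$, the coordinate $z_j$ has mean $x_j$ for $j<i$, and $z_i$ has its original law. Since $Q_{i-1}$ is carried by $\cA$, we have $|\sum_{j<i}V_{ij}x_j|\le\eta$. Together with Lemma \ref{lem:reserve}(i) and $|s_i|\le\eta$, this gives $|\hat Y_i|\le3\eta$.

Let $\beta_i,b_i,d_i$ be the quantities in \eqref{eq:bd} for $Q=Q_{i-1}$, and let $J$ be the interval of Lemma \ref{lem:reserve}(ii). All of them are functions of $Y_1^{i-1}$.

\emph{Case 1: $\beta_i\le1/4$.} Choose $r_i\in J$, as a function of $Y_1^{i-1}$, with $|r_i|\le2M\delta$. Put $c=\hat Y_i+b_i+r_i$. Since $|c|\le5\eta=1/(4B)$, the function $P'(y)+cyP(y)$ is a PMF, and its mean is $c$. Draw $Y_i$ from it, and set $\theta_i=(Y_i-c)/d_i$. Then $|\theta_i|\le1$ by \eqref{eq:bd}, and its conditional mean is zero. Moreover, $x_i+r_i=b_i+\theta_id_i+r_i=U_i$.

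\emph{Case 2: $\beta_i>1/4$.} Set $\theta_i=0$, so that $x_i=b_i$. Let $y_+$ and $y_-$ be the largest and smallest letters. From $\E_P[(y_+-Y)(Y-y_-)]\ge0$ we get $y_+|y_-|\ge1$, so $y_+$ and $|y_-|$ are both at least $1/B=20\eta$. The numbers $r^\pm=y_\pm-\hat Y_i-b_i$ therefore satisfy $r^-<-\eta$, $r^+>\eta$ and $r^+-r^-\le2B<M/4$. Since $J$ meets $[-\eta,\eta]$ and has length at least $M/4$, it contains one of them. Take that number as $r_i$, and the corresponding letter as $Y_i$.

In both cases \eqref{eq:inv} is preserved. The kernel $K_i^\theta$ is affine in $\theta$, so the last property in \eqref{eq:inv} gives $\E[Q_i]=\E[Q_{i-1}]K_i^0$. By induction, $\E[Q_i]=Q_0$ for all $i$. In particular,
\begin{align}
\E[\beta_i]=Q_0(\cB_i)\le\delta .
\end{align}
In Case 1, $\Delta_i\le|b_i|+|r_i|\le2B\beta_i+2M\delta$, because $\E_P|Y|\le1$. In Case 2, $\Delta_i\le2\le8\beta_i$. Hence, $\E[\Delta_i]\le(8+2B+2M)\delta$. For small $\epsilon_0$, this proves the proposition with $\gamma=\eta^2/(32M^2)$. \qed

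\section*{Appendix B - Proof of Theorem \ref{th:main}}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

If $D=0$, then $\rho=m$ and the i.i.d.\ process works. Let $0<D\le D_0$. All the estimates below have constants that depend only on $P$, and $D_0$ and $C$ are chosen accordingly. Proposition \ref{prop:key} gives only approximate conditional means, so the exact spectrum will be obtained by convex duality.

\subsection*{B.1 Separation}

Let $\cM$ be the set of all stationary laws on $\cY^{\Z}$, with any marginal, whose entropy rate is at least the right-hand side of \eqref{eq:main}. It is compact and convex by (F2). For $\nu\in\cM$, let $\rho_\nu$ be the positive measure with Fourier coefficients $\E_\nu[Y_0Y_k]$.

Suppose that no $\nu\in\cM$ has marginal $P$ and $\rho_\nu=\rho$. By compactness, finitely many of these linear constraints are already inconsistent on $\cM$. Separating by a hyperplane, we obtain a real cosine polynomial $A$ and a function $g:\cY\to\mathbb{R}$ such that
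\begin{align}\label{eq:sep}
\int A\dd\rho_\nu+\E_\nu[g(Y_0)]>\int A\dd\rho+\E_P[g]\qquad\text{for all }\nu\in\cM .
\end{align}
The polynomial $A$ is not constant, since otherwise the i.i.d.\ law would give equality. Inequality \eqref{eq:sep} is unchanged if we add a constant $t$ to $A$ and subtract $ty^2$ from $g$. It is also unchanged if we multiply both $A$ and $g$ by a positive number.

\subsection*{B.2 Choice of the filter}

Put $\sigma^2=e^{-2D}-D^2$ and $\epsilon^2=\sigma^{-2}-1=2D+O(D^2)$. We may assume that $\min A=0$. For $t>0$, let
\begin{align}
W_t=(A+t)\exp\Big\{-\int\log(A+t)\dd m\Big\}.
\end{align}
As $t\to\infty$, $W_t\to1$ uniformly. As $t\downarrow0$, $\min W_t=\exp\{-\int\log(1+A/t)\dd m\}\to0$. By continuity, for some $t$ the function $W=W_t$ satisfies
\begin{align}\label{eq:choice}
\max\Big\{\sigma^2\int\frac{\mathrm{d}m}{W},\ \frac{D^2}{\min W}\Big\}=1 .
\end{align}
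After changing $g$, we may take $A=W$ in \eqref{eq:sep}. Since $\int\log W\dd m=0$, Jensen's inequality gives $\int W\dd\rho\ge\int W\Phi\dd m\ge e^{-2D}$. To contradict \eqref{eq:sep}, it is therefore enough to find $\nu\in\cM$ with
\begin{align}\label{eq:goal}
\E_\nu[g(Y_0)]\le\E_P[g]\qquad\text{and}\qquad\int W\dd\rho_\nu\le e^{-2D}.
\end{align}

Write $\log W=\sum_{k\ne0}l_ke^{\ii k\lambda}$, where the $l_k=l_{-k}$ are real and absolutely summable. Put
\begin{align}\label{eq:factor}
a(\lambda)=\exp\Big\{\sum_{k>0}l_ke^{\ii k\lambda}\Big\}=\sum_{k\ge0}a_ke^{\ii k\lambda},\qquad
h(\lambda)=\frac1{a(\lambda)}=\sum_{k\ge0}h_ke^{\ii k\lambda}.
\end{align}
Both coefficient sequences are real and absolutely summable, $a_0=h_0=1$, $|a|^2=W$, and $h(0)>0$. By \eqref{eq:choice},
\begin{align}\label{eq:h}
\sup_\lambda|h(\lambda)|\le\frac1D,\qquad \sum_{k\ge0}h_k^2=\frac{1-p}{\sigma^2}\quad\text{for some }p\in[0,1-\sigma^2].
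\end{align}
In particular, $\sum_{k>0}h_k^2\le\epsilon^2$ and $p=O(D)$. If $p>0$, then $\min W=D^2$. In either case, we can choose $\lambda_*\in(0,\pi)$ with $pW(\lambda_*)\le2pD^2$. The power $p$ will be carried by a sinusoid at this frequency.

\subsection*{B.3 The process}

Write $g(y)=\E_P[g]+g_1y+g_\perp(y)$, where $g_\perp$ is orthogonal to $1$ and $y$ in $L^2(P)$. Choose $\zeta\in\{-1,1\}$ with $\zeta g_1\le0$, and define
\begin{align}
P'=\Big(1-D^4\frac{g_\perp}{\|g_\perp\|_\infty}\Big)P,\qquad
s_i=\sqrt{2p}\,\cos(\lambda_*i)+\zeta D^4h(0),
\end{align}
with $P'=P$ if $g_\perp=0$. Then $P'\ge P/2$ is a zero-mean PMF, and $|s_i|=O(\sqrt D)\le\eta$.

Let $T_a$ and $T_h$ be the $n\times n$ lower triangular matrices with entries $a_{i-j}$ and $h_{i-j}$. They are inverse to each other. Let $V$ be $T_h$ with its diagonal removed. Proposition \ref{prop:key} provides a vector $Y=Y_1^n$ with
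\begin{align}\label{eq:Y}
Y=s+T_hU,\qquad |\hat Y_i|\le3\eta,\qquad \E[\Delta_i]\le e^{-\gamma/\epsilon^2}\le D^8 .
\end{align}
Put $\Xi_i=\E[U_i|Y_1^{i-1}]$ and $N_i=U_i-\Xi_i$. The $N_i$ are martingale differences with $|N_i|\le2B$, and $|\Xi_i|\le B\Delta_i$.

Let $\nu_n$ be the stationary law obtained from $Y_1^n$ as in (F3). For a random vector $X$ defined for each $n$, write
\begin{align}
\av{X}=\lim_n\frac1n\sum_{i=1}^n\E[X_i],\qquad \|X\|=\av{X^2}^{1/2},
\end{align}
where functions are applied coordinatewise. The limits are taken along a subsequence on which all the averages used below converge and $\nu_n$ tends to a law $\nu$. The vectors are bounded and the filters are absolutely summable, so end effects vanish in the limit. In particular,
\begin{align}\label{eq:limits}
\E_\nu[g(Y_0)]=\av{g(Y)},\qquad \int W\dd\rho_\nu=\|T_aY\|^2,\qquad \bar H(\nu)\ge\limsup_n\frac{H(Y_1^n)}{n},
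\end{align}
the last by (F2). Since $\Delta_i\le2$, and the operator norm of $T_h$ is at most $1/D$,
\begin{align}\label{eq:Xi}
|\av{\Xi}|\le BD^8,\qquad \|\Xi\|=O(D^4),\qquad \|T_h\Xi\|+\|V\Xi\|=O(D^3).
\end{align}

\subsection*{B.4 The two inequalities in \eqref{eq:goal}}

By \eqref{eq:Y}, $\av{Y}=h(0)(\zeta D^4+\av{\Xi})$. For small $D$, this has the sign of $\zeta$, so $g_1\av{Y}\le0$. Since $g_\perp$ is orthogonal to $1$ and $y$,
\begin{align}
\E[g_\perp(Y_i)]\le\E_{P'}[g_\perp]+D^8\|g_\perp\|_\infty\le\big(D^8-D^4\min_yP(y)\big)\|g_\perp\|_\infty\le0 .
\end{align}
This proves the first inequality in \eqref{eq:goal}.

We also have $\av{\hat Y}=\av{Y}-\av{\Xi}=O(D^3)$, and hence
\begin{align}\label{eq:var}
\|Y\|^2=\E_{P'}[Y^2]+\kappa\av{\hat Y}+O(D^8)=1+O(D^3).
\end{align}
On the other hand, $Y=s+T_hN+T_h\Xi$. The vector $s$ is deterministic, with $\|s\|^2=p+O(D^6)$, and the $N_i$ are centered and orthogonal. By \eqref{eq:h} and \eqref{eq:Xi},
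\begin{align}
\|Y\|^2=p+\frac{1-p}{\sigma^2}\|N\|^2+O(D^3).
\end{align}
Comparing with \eqref{eq:var} gives
\begin{align}\label{eq:N}
\|N\|^2=\sigma^2+O(D^3).
\end{align}
Finally, $T_aY=T_as+N+\Xi$, and $\|T_as\|^2=pW(\lambda_*)+D^8=O(D^3)$. Since $T_as$ is deterministic, it is orthogonal to $N$, and so
\begin{align}
\|T_aY\|^2=\sigma^2+O(D^3)=e^{-2D}-D^2+O(D^3).
\end{align}
For small $D_0$, this proves the second inequality in \eqref{eq:goal}.

\subsection*{B.5 The entropy rate}

We have $Y_i=(\hat Y_i+\Xi_i)+N_i$, and the two terms are orthogonal. By \eqref{eq:Xi}, \eqref{eq:var} and \eqref{eq:N},
\begin{align}
\av{\hat Y^2}=1-\sigma^2+O(D^3)=2D+O(D^2).
\end{align}
Write $\hat Y=X+V\Xi$ with $X=s+VN$. The Azuma--Hoeffding inequality gives $\E[(VN)_i^4]=O(\epsilon^4)$, so $\E[X_i^4]=O(D^2)$. Since $|\hat Y_i|\le1$, considering the larger of $|X_i|$ and $|(V\Xi)_i|$ shows that $\hat Y_i^4\le16X_i^4+4(V\Xi)_i^2$. Therefore, $\av{\hat Y^4}=O(D^2)$, and by the Cauchy--Schwarz inequality, $\av{|\hat Y|^3}=O(D^{3/2})$.

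For $|c|\le3\eta$, let $P_c(y)=P(y)(1+cy)$. Expanding $(1+x)\log(1+x)$ gives
\begin{align}
H(P_c)=H(P)-c\,\E_P[Y\log P(Y)]-\frac{c^2}{2}+\frac{\kappa c^3}{6}+O(c^4).
\end{align}
The conditional PMF of $Y_i$ is within $\Delta_i+D^4$ of $P_{\hat Y_i}$ in $\ell^1$. Entropy is H\"older continuous of order $1/2$ on the simplex, so $H(Y_i|Y_1^{i-1})=\E[H(P_{\hat Y_i})]+O(D^2)$. By the chain rule and \eqref{eq:limits},
\begin{align}
\bar H(\nu)\ge H(P)-D-O\big(|\kappa|D^{3/2}+D^2\big).
\end{align}
The implied constant does not depend on $A$ or $g$. Taking it as $C$, we get $\nu\in\cM$, and \eqref{eq:goal} contradicts \eqref{eq:sep}. \qed

\section*{Appendix C - Ergodicity in Theorem \ref{th:main}}

Let $D_0$ and $C$ be the constants of Appendix B. Let $\rho$ have a continuous positive density $\Phi$, with $0<D\le D_0/2$. Let $H_1$ be the right-hand side of \eqref{eq:main} with $C+1$ in place of $C$. We find an ergodic process of entropy rate at least $H_1$. The full theorem then holds with the constants $D_0/2$ and $C+1$.

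Let $\cN^\circ$ be the set of stationary laws with marginal $P$, spectrum $\rho$ and entropy rate greater than $H_1$. It is non-empty by Appendix B. Its closure $\cN$ is compact and metrizable. The members of $\cN$ have the same marginal and spectrum, and entropy rate at least $H_1$.

For the indicator $\varphi$ of a cylinder set and an integer $j\ge1$, let $\mathcal{O}_{\varphi,j}$ consist of the laws in $\cN$ under which, for some $L$, the average of $L$ consecutive shifts of $\varphi$ has variance less than $1/j$. These sets are open in $\cN$. A law in all of them is ergodic, since the conditional expectation of each $\varphi$ given the invariant $\sigma$-field then has variance zero. By Baire's theorem, it suffices to show that each $\mathcal{O}_{\varphi,j}$ is dense.

Fix $\nu\in\cN^\circ$ and $0<t<1/j$. Let $\nu_n$ be obtained from the $n$-block law of $\nu$ as in (F3). It is ergodic, it has marginal $P$ and entropy rate at least $\bar H(\nu)$, and it tends to $\nu$. Its covariance is $(1-|k|/n)_+R(k)$, so its PSD $\Phi_n$ tends uniformly to $\Phi$ by Fej\'er's theorem.

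It follows that $\Phi_n'=(\Phi-(1-t)\Phi_n)/t$ also tends uniformly to $\Phi$. For large $n$, it is a normalized PSD, and its redundancy tends to $D$. For large $n$, Appendix B therefore gives a law $\nu_n'$ with marginal $P$, PSD $\Phi_n'$ and entropy rate greater than $H_1$. The mixture $(1-t)\nu_n+t\nu_n'$ belongs to $\cN^\circ$. Under this mixture, the limiting variance of the averages of $\varphi$ is at most $t$, because $\nu_n$ is ergodic. So the mixture belongs to $\mathcal{O}_{\varphi,j}$. Taking $t$ small and then $n$ large brings it arbitrarily close to $\nu$. \qed

\section*{Appendix D - Proof of Theorem \ref{th:conv}}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

The variational formula $\log\E_P[e^{\theta Y}]=\max_Q\{\theta\E_Q[Y]-\KL(Q\|P)\}$ shows that $\log\E_P[e^{\theta Y}]\le v\theta^2/2$ for all $\theta$ if and only if $\KL(Q\|P)\ge(\E_Q[Y])^2/(2v)$ for all $Q$. Thus,
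\begin{align}\label{eq:T1}
\inf_{Q:\ \E_Q[Y]\ne0}\frac{2\,\KL(Q\|P)}{(\E_Q[Y])^2}=\frac1{\varsigma^2}.
\end{align}

(a) Let $Q$ be the conditional law of $Y_0$ given its past, and let $Z$ be the mean of $Q$. By (F1), $1-\E[Z^2]=\E[(Y_0-Z)^2]\le e^{-2D}$. Hence,
\begin{align}
H(P)-\bar H(Y)=\E[\KL(Q\|P)]\ge\frac{\E[Z^2]}{2\varsigma^2}\ge\frac{1-e^{-2D}}{2\varsigma^2}.
\end{align}

(b) Theorem \ref{th:main} and part (a) place both limits in $[\varsigma^{-2},1]$. For the upper limit, take $R(k)=r^{|k|}$ with $r\downarrow0$, so that $D=r^2/2+O(r^4)$. For every process with marginal $P$ and this covariance, the variational formula gives
\begin{align}
H(P)-\bar H(Y)\ge I(Y_0;Y_1)\ge r\,\E[Y_0Y_1]-\log\E_{P\times P}[e^{rYY'}]=\frac{r^2}{2}+O(r^3).
\end{align}

For the lower limit, fix a PMF $Q$ with mean $u\ne0$. For small $t>0$, put $Q'=(P-tQ)/(1-t)$. Mix the i.i.d.\ laws with marginals $Q$ and $Q'$, with weights $t$ and $1-t$. The mixture has marginal $P$ and $R(k)=tu^2/(1-t)$ for $k\ne0$, so $D=tu^2/2+O(t^2)$. Its entropy loss is
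\begin{align}
t\,\KL(Q\|P)+(1-t)\KL(Q'\|P)=t\,\KL(Q\|P)+O(t^2).
\end{align}
Letting $t\downarrow0$ and using \eqref{eq:T1} completes the proof. \qed

\section*{Appendix E - Proof of Theorem \ref{th:field}}

Order $\Z^d$ lexicographically, and replace blocks by the boxes $\{1,\dots,n\}^d$. Facts (F2) and (F3) hold for the entropy per site, which equals the conditional entropy of $Y_0$ given its lexicographic past \cite[Ch.~15]{Georgii}. Fact (F1), for this past, is the theorem of Helson and Lowdenslager \cite{HL}; see also \cite[Ch.~8]{Rudin}. The proof of Theorem \ref{th:conv}(a) is then unchanged.

In Appendix B, read $k>0$ in \eqref{eq:factor} lexicographically. The positive elements are closed under addition, so $a$ and $h$ keep all the stated properties. The matrix $V$, indexed by the ordered box, is strictly lower triangular, with row and column norms at most $\epsilon$. Thus, Proposition \ref{prop:key} applies as it stands.

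Two details change. First, the sinusoid is $\sqrt{2p}\cos(\lambda_*\cdot i)$, where $\lambda_*$ is chosen with $pW(\lambda_*)\le2pD^2$ and $2\lambda_*\ne0$ on the torus. Second, $T_aT_hU$ is no longer exactly $U$. At a site $i$, the difference is at most $2B\sum_k|h_k|$ times the sum of $|a_{i-j}|$ over sites $j$ outside the box. Hence, $\|T_aT_hU-U\|=0$, which is all that is used. No constant depends on $d$. \qed

\end{document}
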